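# Dimension-Free Noising-Denoising Bounds for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mulcahy recently approximated the large temperature Schrödinger bridge by noising one marginal, applying an optimal transport map, and denoising into the other marginal. For the Ornstein-Uhlenbeck reference, we bound the relative entropy of the resulting coupling $q^T$ with respect to the static bridge $\pi^T$. The bound holds at every temperature $T$, in every dimension, and for all marginals with finite second moments. Its constant is absolute, and it sees the marginals only through their denoising losses. It implies
$$\int_0^\infty e^{T/2}H(q^T|\pi^T)\,dT\le C(\operatorname{Var}\mu+\operatorname{Var}\nu).$$
This is sharp up to the constant, and it fails if the transport step is replaced by independent sampling or by Kim-Milman maps. Up to an error governed by the same losses, the Sinkhorn divergence equals the squared Wasserstein distance between the denoised marginals, and also that between the noised marginals. A weaker, square-integrated entropy bound holds at large temperature on all powers of a fixed compact manifold.

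## 1. Introduction

A diffusion model destroys its data with the Ornstein-Uhlenbeck process
$$dX_t=-\tfrac12X_t\,dt+dW_t,\tag{OU}$$
whose stationary law is $\mathbf m=N(0,\mathrm I_d)$, and learns to undo the damage. The **Schrödinger bridge** $P^T$ joins two prescribed laws $\mu,\nu$ in time $T$ while staying as close as possible to (OU) in relative entropy. We call $T$ the temperature and write $\pi^T$ for the joint law of the endpoints.

Mulcahy [Mul26] related the two objects as follows.

**The construction.** Run (OU) from $\mu$ until time $T/2$. Apply the quadratic optimal transport map from this noised law to the noised law of $\nu$. Then denoise, by sampling the initial point of (OU) started from $\nu$ given its position at time $T/2$. This yields a coupling $q^T$ of $\mu$ and $\nu$.

For fixed marginals with bounded, compactly supported densities, [Mul26, Theorem 2] shows that an associated path measure is within $O(e^{-T/2})$ of $P^T$ in symmetric relative entropy. The constants in the proof involve supremum norms of densities, which are exponential in $d$ for product data. In that regime both noised laws are close to $\mathbf m$, the transport step is a small correction, and the bridge is nearly the independent coupling.

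Generative modeling poses a different question. The dimension is huge, the data may be singular, and the noised laws may be far from equilibrium. We show that the construction still approximates the bridge, and that the optimal transport step is now essential.

**The error term.** Let $X\sim\mu$ and let $Z$ be an independent standard Gaussian vector. The **denoising loss** at signal-to-noise ratio $u$ is
$$e_\mu(u)=\mathrm E\big|X-\mathrm E[X\,|\,\sqrt uX+Z]\big|^2 .$$
It decreases from $\operatorname{Var}\mu=\mathrm E|X-\mathrm EX|^2$ to $0$. We measure its drop near the level $s$ by
$$\omega_\mu(s)=\int_0^1\big(e_\mu(t^2s)-e_\mu(s/t^2)\big)\,dt,\tag{1}$$
and set $\omega=\omega_\mu+\omega_\nu$ and $V=\operatorname{Var}\mu+\operatorname{Var}\nu$. A monotone function cannot drop much at many scales, and indeed $\int_0^\infty\omega(s)\,ds/s=4V$.

**Main Result** (Summary of Theorems 1, 3 and 4). *There is an absolute constant $C$ such that, for all $d$, all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and all $T>0$,*
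$$H(q^T|\pi^T)\le C\,s\,\omega(s),\qquad s=\frac1{e^{T/2}-1}.$$
*Consequently $H(q^T|\pi^T)\le\delta Ve^{-T/2}$ for all $T$ outside a set of length $C/\delta$.*

*Moreover, if the endpoints of the bridge are noised independently to level $s$ and replaced by their posterior means, the resulting coupling is optimal for unregularized quadratic transport up to $C\omega(s)$.*

*A weaker entropy bound holds at large $T$ on powers of a fixed compact manifold, with a constant independent of the number of factors.*

### 1.1. Schrödinger Bridges and Denoising in High Dimension

Suppose $V$ has order $d$ and $T$ is large. The objective in the Schrödinger problem can then improve on the independent coupling by at most order $de^{-T/2}$, and this order is attained (Proposition 2). On this scale, a high-dimensional bridge need not forget its endpoints.

The Main Result describes what it remembers. The part of the data that a denoiser recovers at time $T/2$ is matched by ordinary optimal transport, and the residuals contribute little correlation. This description can fail only at temperatures where one of the two losses drops. Those temperatures are determined by each marginal separately, through the optimal training loss of its diffusion model.

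Two limitations should be kept in mind.

First, we bound relative entropy in one direction. This direction is exactly the suboptimality of $q^T$ in the Schrödinger problem. A bound of the same size in the other direction would not single out $q^T$, since $H(\pi^T|\mu\otimes\nu)$ satisfies it (Theorem 4).

Second, the error may grow with $d$. We obtain closeness in total variation only when $s\omega(s)$ is small.

### 1.2. Related Works

**Large Temperature Bridges.** The construction is due to [Mul26], which builds on the gradient flow comparison of [CCG23]. Conforti and Tamanini [CT21] give a dimension-free bound of order $e^{-T/2}(H(\mu|\mathbf m)+H(\nu|\mathbf m))$ for the convergence of the entropic cost. For fixed marginals, [Mul26, Theorem 1] identifies the coefficient of $e^{-T/2}$ as minus the inner product of the means. Theorem 2 shows that in high dimension this inner product must be replaced by a maximal correlation between denoised marginals.

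**Regularizations of Optimal Transport.** The Sinkhorn divergence [Fey19] and the Gaussian-smoothed Wasserstein distance [GG20] are two standard regularizations. Large-noise asymptotics of the latter, for fixed marginals, appear in [CNW22]. Entropic transport has been linked to deconvolution in [RW18], and to scores at small temperature in [AHMP24, MP26]. For couplings with a Gaussian vector, see [BWO23] and, in connection with integrated denoising losses, [IM26]. We know of no earlier comparison like Theorem 4 for two arbitrary marginals.

**Information and Localization.** We use the I-MMSE formula [GSV05] and the information bound on sub-Gaussian correlations of [RZ16, XR17]. Decomposing a measure by an auxiliary Gaussian observation is the method of stochastic localization [Eld20, EM22]. Our contribution is to apply these tools to a pair of measures across all noise levels, and to combine them with optimality of the transport step. The exceptional temperatures are similar in spirit to the critical windows of diffusion models [LC24].

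### 1.3. Outline of Paper

Section 2 fixes definitions. Sections 3 and 4 state the approximation theorems on $\mathbb R^d$ and on manifolds. Section 5 describes the structure of the bridge. The main estimates are proved in the Appendix.

## 2. Preliminaries

Outside Section 4 and Section 6.3, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $I$ for mutual information. For a coupling $\gamma$ of $\mu,\nu$, set $I(\gamma)=H(\gamma|\mu\otimes\nu)$.

### 2.1. Schrödinger Bridge

Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\beta>0$. Among their couplings, the functional
$$\mathcal J_\beta(\gamma)=\beta\int\langle x,y\rangle\,d\gamma-I(\gamma)$$
has a unique maximizer $\pi_\beta$. Its density with respect to $\mu\otimes\nu$ is $e^{\beta\langle x,y\rangle+f(x)+g(y)}$, with $f\in L^1(\mu)$ and $g\in L^1(\nu)$. This is [Nut21, Theorem 4.2] for the integrable cost $\beta|x-y|^2/2$. Hence every coupling satisfies
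$$H(\gamma|\pi_\beta)=\mathcal J_\beta(\pi_\beta)-\mathcal J_\beta(\gamma).\tag{2}$$

To a temperature $T$ we associate
$$\rho=e^{-T/2},\qquad s=\frac{\rho}{1-\rho},\qquad\beta=\frac{\rho}{1-\rho^2}\in[s/2,s].\tag{3}$$
The transition density of (OU) relative to $\mathbf m$ satisfies
$$\log r_T(x,y)=\beta\langle x,y\rangle-\tfrac{\beta\rho}2(|x|^2+|y|^2)-\tfrac d2\log(1-\rho^2).\tag{4}$$
We set $\pi^T=\pi_\beta$ and obtain $P^T$ by joining the endpoints with an (OU) bridge. Let $R^T$ be the law of the stationary process on $[0,T]$. If $H(\mu|\mathbf m)$ and $H(\nu|\mathbf m)$ are finite, (4) shows that $P^T$ is the usual minimizer of $H(\cdot|R^T)$. Our definition also covers singular marginals.

### 2.2. Denoising and Optimal Transport

The **denoised marginal** $\hat\mu_s$ is the law of $\mathrm E[X|\sqrt sX+Z]$, and $\hat\nu_s$ is defined likewise. Put
$$\ell(s)=\mathbb W_2^2(\hat\mu_s,\hat\nu_s),\qquad \mathcal C(s)=\max_{\gamma\in\Pi(\hat\mu_s,\hat\nu_s)}\int\langle x,y\rangle\,d\gamma .$$
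These two transport problems have the same optimizers.

A **noising-denoising chain at level $s$** is a Markov chain $X\to A\to B\to Y$ in which $X\sim\mu$, $Y\sim\nu$ and
$$A=\sqrt sX+Z,\qquad B=\sqrt sY+Z'.$$
Here $Z$ is standard Gaussian and independent of $X$, and $Z'$ is standard Gaussian and independent of $Y$. Every coupling of the laws of $A$ and $B$ determines such a chain. Its **excess** is
$$\eta=\mathrm E|A-B|^2-\mathbb W_2^2(\operatorname{Law}A,\operatorname{Law}B).$$
We write $\hat X=\mathrm E[X|A]$ and $\hat Y=\mathrm E[Y|B]$.

Under (3), $\sqrt{1-\rho}\,A$ is the position of (OU) at time $T/2$. Thus $q^T$ is the law of $(X,Y)$ in the chain with $\eta=0$.

Finally, Frullani's formula gives
$$\int_0^\infty\big(e_\mu(t^2s)-e_\mu(s/t^2)\big)\frac{ds}s=4\log(1/t)\operatorname{Var}\mu .$$
Together with dominated convergence, this yields
$$\int_0^\infty\omega(s)\frac{ds}s=4V,\qquad \omega\le V,\qquad\lim_{s\downarrow0}\omega(s)=0.\tag{5}$$

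## 3. Dimension-Free Approximation: $\mathbb R^d$ with (OU) Reference

**Theorem 1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, $s>0$ and $\beta\in[s/2,s]$. Let $q$ be the endpoint law of a noising-denoising chain at level $s$ with excess $\eta$. Then*
$$\frac\beta2\big(\|\hat X-\hat Y\|^2-\ell(s)\big)-Cs\,\omega(s)\ \le\ H(q|\pi_\beta)\ \le\ C\big(s\,\omega(s)+\eta\big).\tag{6}$$
*In particular, $H(q^T|\pi^T)\le Cs\,\omega(s)$ for every $T>0$, with $s$ as in (3), and*
$$\int_0^\infty e^{T/2}H(q^T|\pi^T)\,dT\le CV.\tag{7}$$

The upper bound in (6) shows that the transport step need only be solved approximately. The lower bound shows that a successful middle step must transport the denoised variables almost optimally. If the endpoints of $q^T$ are joined by an (OU) bridge, the resulting path measure has entropy exactly $H(q^T|\pi^T)$ relative to $P^T$.

**Remark.** Let $\mu_n,\nu_n$ live in dimension $d_n$, with $V_n/d_n$ bounded. Suppose $(e_{\mu_n}+e_{\nu_n})/d_n$ converges pointwise, which by Helly's theorem always holds along a subsequence. Then (1), (6) and dominated convergence give
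$$\lim_{T\to\infty}\limsup_{n\to\infty}\frac{e^{T/2}}{d_n}H(q_n^T|\pi_n^T)=0.$$

The path measure $Q^T$ of [Mul26] keeps the midpoint: it joins $X$, $\sqrt{1-\rho}\,A$ and $Y$ by two (OU) bridges. Keeping the midpoint has a price, which we can identify.

**Theorem 2.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $T>0$. With (3), put*
$$\mathcal E=s\,\omega(s)+s^2\Big(d+\int|x|^2d\mu+\int|y|^2d\nu\Big).$$
*Then*
$$H(Q^T|P^T)=\frac s2\int|y|^2\,d\hat\nu_s+O(\mathcal E).$$
*If the marginals have finite entropy relative to $\mathbf m$, then also*
$$H(P^T|R^T)=H(\mu|\mathbf m)+H(\nu|\mathbf m)-\beta\,\mathcal C(s)+O(\mathcal E).$$

For fixed marginals, $\hat\mu_s$ and $\hat\nu_s$ collapse to the means as $T\to\infty$. Thus $e^{T/2}H(Q^T|P^T)\to\frac12|\int y\,d\nu|^2$. The second formula recovers the Euclidean case of [Mul26, Theorem 1] without boundedness or compact support.

**Gaussian examples.** The first example shows that (7) and the length $C/\delta$ of the exceptional set are sharp up to constants.

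**Proposition 1.** *There is $c>0$ such that, for every integer $K\ge1$, some Gaussian $\mu=\nu$ with $V>0$ satisfies $H(q^T|\pi^T)\ge cVe^{-T/2}/K$ on an interval of temperatures of length at least $K$.*

The second shows that natural substitutes for the transport step fail. Consider the following couplings:

1. the independent coupling;
2. the noising-denoising coupling whose middle step passes through $\mathbf m$ by the heat flow maps of Kim and Milman [KM12];
3. the concatenation of the bridges from $\mu$ to $\mathbf m$ and from $\mathbf m$ to $\nu$, each at temperature $T/2$, as in [Mul26, Section 5].

**Proposition 2.** *Let $\Sigma,\Lambda$ be positive definite $2\times2$ matrices that do not commute. Take $\mu=N(0,d\Sigma\oplus \mathrm I_{d-2})$ and $\nu=N(0,d\Lambda\oplus \mathrm I_{d-2})$. There is $c=c(\Sigma,\Lambda)>0$ such that, for every fixed $T>0$ and each coupling $\gamma$ above,*
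$$\liminf_{d\to\infty}\frac{H(\gamma|\pi^T)}d\ge ce^{-T/2},\qquad\text{whereas}\qquad\lim_{d\to\infty}\frac{H(q^T|\pi^T)}d=0.$$

Here $V$ has order $d$. By Fatou's lemma, none of the three couplings satisfies (7), even if the integral starts at a large fixed temperature.

## 4. Dimension-Free Approximation: Powers of a Compact Manifold

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary. Let $\mathbf m=e^{-U}\mathrm{vol}$ be a probability measure with $U$ smooth. The reference generator is $\frac12(\Delta-\langle\nabla U,\nabla\cdot\rangle)$, with transition density $r_t$ and spectral gap $\lambda$. Let $\psi:\mathcal M\to\mathbb R^k$ list an orthonormal basis of the $\lambda$-eigenspace.

On $\mathcal M^n$ we run $n$ independent copies of the reference, use the product metric, and apply $\psi$ coordinatewise. For probability measures $\mu,\nu$ on $\mathcal M^n$, the static bridge $\pi^T$ maximizes
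$$\int\sum_i\log r_T(x_i,y_i)\,d\gamma-I(\gamma).$$
The coupling $q^T$ is that of [Mul26, Section 4]: diffuse for time $T/2$, transport optimally for the squared Riemannian distance, and denoise.

**Theorem 3.** *There are $T_0,C,c>0$, depending only on $\mathcal M$ and $U$, with the following property. Let $n\ge1$, let $\mu,\nu$ be any probability measures on $\mathcal M^n$, and put $\omega=\omega_{\psi_\#\mu}+\omega_{\psi_\#\nu}$. For $T\ge T_0$ and $s=e^{-\lambda T}$,*
$$H(q^T|\pi^T)\le C\,ns\Big(\frac{\omega(s)}n+s^{c/2}\Big)^{1/2}.$$
*Consequently,*
$$\int_{T_0}^\infty\Big(\frac{e^{\lambda T}}nH(q^T|\pi^T)\Big)^2dT\le C.$$

The construction makes no use of $\psi$. The proof shows that Riemannian transport of the noised laws nevertheless performs almost optimal Euclidean transport of the denoised eigenfunction coordinates.

## 5. The Bridge as Transport of Denoised Marginals

Define the entropic cost and the Sinkhorn divergence on $\mathbb R^d$ by
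$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\gamma\Big\{\int|x-y|^2d\gamma+2\varepsilon I(\gamma)\Big\},$$
$$\mathcal S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

Given a coupling $(X,Y)$, take independent Brownian motions $W,W'$, independent of all previously defined variables. Put
$$\theta_u=uX+W_u,\quad\theta'_u=uY+W'_u,\qquad M_u=\mathrm E[X|\theta_u],\quad N_u=\mathrm E[Y|\theta'_u].\tag{8}$$
Then $(M_s,N_s)$ is a coupling of $\hat\mu_s$ and $\hat\nu_s$.

**Theorem 4.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, $s>0$, $\beta\in[s/2,s]$ and $\varepsilon=1/\beta$.*

*(a) If $(X,Y)\sim\pi_\beta$, then $I(X;Y)\le Cs\,\omega(s)$ and $\|M_s-N_s\|^2\le\ell(s)+C\omega(s)$.*

*(b) $\mathrm{OT}_\varepsilon(\mu,\nu)=\ell(s)+e_\mu(s)+e_\nu(s)+O(\omega(s))$.*

*(c) Any two of*
$$\mathcal S_\varepsilon(\mu,\nu),\qquad\mathbb W_2^2\big(\mu*N(0,\varepsilon \mathrm I_d),\,\nu*N(0,\varepsilon \mathrm I_d)\big),\qquad\mathbb W_2^2(\hat\mu_{1/\varepsilon},\hat\nu_{1/\varepsilon})$$
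*differ by at most $C\omega(1/\varepsilon)$. The absolute difference therefore has integral at most $CV$ against $d\varepsilon/\varepsilon$ on $(0,\infty)$.*

*(d) Suppose $\hat\nu_s=(\nabla\phi)_\#\hat\mu_s$, where $\phi$ is convex on $\mathbb R^d$ and $\nabla\phi$ is $L$-Lipschitz. If $q$ is the endpoint law of the chain at level $s$ with zero excess, then*
$$\big\|\mathrm E_{\pi_\beta}[Y|X]-\mathrm E_q[Y|X]\big\|^2\le C(1+L)\,\omega(s).$$

When $\mu=\nu$, the hypothesis of (d) always holds with $L=1$.

*Proof.* Write $\omega=\omega(s)$. The proof of Theorem 1 establishes
$$\mathcal J_\beta(\pi_\beta)=\beta\,\mathcal C(s)+O(s\omega),\qquad I(\pi_\beta)\le Cs\omega.\tag{9}$$
Hence $\mathrm E\langle X,Y\rangle=\mathcal C(s)+O(\omega)$ under $\pi_\beta$. Proposition 4 below gives the same estimate for $\mathrm E\langle M_s,N_s\rangle$, which proves (a).

Next,
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\|X\|^2+\|Y\|^2-2\mathcal J_\beta(\pi_\beta)/\beta,\qquad \|X\|^2=\|M_s\|^2+e_\mu(s).$$
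This proves (b). Applying (b) with $s=\beta$ to the three pairs of marginals gives $\mathcal S_\varepsilon=\ell(s)+O(\omega)$. Proposition 5(i) and (5) complete (c).

For (d), both $\pi_\beta$ and $q$ satisfy $I(X;Y)\le Cs\omega$ and $\mathrm E\langle M_s,N_s\rangle\ge\mathcal C(s)-C\omega$. For $q$ this follows from Propositions 4 and 5. As in [LN21], integrating
$$\phi(x)+\phi^*(y)-\langle x,y\rangle\ge\frac{|y-\nabla\phi(x)|^2}{2L}$$
gives $\|N_s-\nabla\phi(M_s)\|^2\le CL\omega$.

Now use (16) below with the roles of $X$ and $Y$ exchanged and $\zeta=\mathrm E[Y-N_s|X]$. It gives $\|\zeta\|^2\le2I(X;Y)/s\le C\omega$. Under either coupling, $\mathrm E[Y|X]$ is therefore within squared distance $C(1+L)\omega$ of $\mathrm E[\nabla\phi(M_s)|X]$. This last function of $X$ does not depend on the coupling. $\square$

## 6. Appendix

### 6.1. Notation and Preliminary Results

We use the observations (8) throughout, fix $s>0$, and write $\omega=\omega(s)$. Each statement about one marginal has a counterpart for the other.

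The variable $\theta_u$ is a sufficient statistic for $X$ in the path $\theta_{[0,u]}$. Thus $M$ is a martingale, and $\|M_v-M_u\|^2=e_\mu(u)-e_\mu(v)$ for $u\le v$. Likewise, two conditionally independent observations at levels $u$ and $v$ are equivalent to one at level $u+v$.

The I-MMSE formula [GSV05] states that, for square-integrable $X$,
$$i_\mu(t):=I(X;\theta_t)=\frac12\int_0^te_\mu(u)\,du.\tag{10}$$
As $u\to\infty$ we have $e_\mu(u)\le d/u\to0$. As $u\downarrow0$, (10) and Pinsker's inequality give $\mathrm E[f(X)|\theta_u]\to\mathrm Ef(X)$ in $L^2$ for bounded $f$. By truncation, $M_u\to\mathrm EX$ in $L^2$.

For $e=e_\mu$ or $e_\nu$, definition (1) implies
$$e(s)-e(3s)+\int_0^s\frac{e(u)-e(3s)}{\sqrt{us}}\,du+\sum_{j\ge0}2^{-j/2}\big(e(2^js)-e(2^{j+1}s)\big)\le C\omega.\tag{11}$$
For the first term, restrict (1) to $t\le3^{-1/2}$. For the second, substitute $u=t^2s$. For the third, observe that the integrand of (1) contains the $j$th increment whenever $t\le2^{-(j+1)/2}$.

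Combining (10) and (11), we obtain
$$i_\mu(t)=\frac t2e_\mu(s)+O(s\omega),\qquad0\le t\le3s.\tag{12}$$

Call $S$ **sub-Gaussian** if $\mathrm Ee^{\langle h,S\rangle}\le e^{|h|^2/2}$ for all $h$. Such a vector is centered. By Jensen's inequality, every conditional expectation of a standard Gaussian vector is sub-Gaussian.

For sub-Gaussian $S$ and square-integrable $\zeta$, the Donsker-Varadhan inequality and a rescaling of $\zeta$ give
$$\mathrm E\langle S,\zeta\rangle\le I(S;\zeta)+\tfrac12\|\zeta\|^2,\qquad|\mathrm E\langle S,\zeta\rangle|\le\sqrt{2I(S;\zeta)}\,\|\zeta\|.\tag{13}$$

Taking $\zeta=N_s$ here would introduce the full variance of the denoiser. The next estimate avoids this by treating its scales separately.

**Proposition 3.** *Let $(S,Y)$ be independent of $W'$, and put $J=I(S;\theta'_{2s})$. For $u\le s$,*
$$\big\|\mathrm E[Y|\theta'_u,S]-N_u\big\|^2\le e_\nu(u)-e_\nu(2s)+2J/s.\tag{14}$$
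*If $S$ is a sub-Gaussian vector, then for every $\alpha\in(0,1]$,*
$$s^{-1/2}|\mathrm E\langle S,N_s\rangle|\le\alpha J/s+C\omega/\alpha.\tag{15}$$

*Proof.* Let $\tilde e(u)=\|Y-\mathrm E[Y|\theta'_u,S]\|^2$. This function is nonincreasing, and the left side of (14) equals $e_\nu(u)-\tilde e(u)$. Apply (10) with and without conditioning on $S$:
$$2I(S;\theta'_{[0,t]})=2I(Y;\theta'_t)-2I(Y;\theta'_t|S)=\int_0^t(e_\nu-\tilde e)\,du.$$
For $u\le s$ it follows that
$$\tilde e(u)\ge\frac1s\int_s^{2s}\tilde e\ \ge\ e_\nu(2s)-2J/s,$$
which is (14).

Put $h(u)=e_\nu(u)-e_\nu(2s)$, $t_j=2^{-j}s$ and $H_j=\int_0^{t_j}h$. The increment $\zeta_j=N_{t_j}-N_{t_{j+1}}$ is a function of $\theta'_{[0,t_j]}$. By (14) and the monotonicity of $h$,
$$2I(S;\zeta_j)\le H_j+2Jt_j/s,\qquad\|\zeta_j\|^2\le h(t_j/2)\le2H_j/t_j.$$
Then (13) and Young's inequality give
$$|\mathrm E\langle S,\zeta_j\rangle|\le\frac{\sqrt2H_j}{\sqrt{t_j}}+2\sqrt{\frac{JH_j}s}\le\frac{\alpha J\sqrt{t_j}}{4s}+\frac{CH_j}{\alpha\sqrt{t_j}}.$$
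We have $\sum_{j\ge0}\sqrt{t_j}\le4\sqrt s$ and, by (11),
$$\sum_{j\ge0}\frac{H_j}{\sqrt{t_j}}\le4\int_0^s\frac{h(u)}{\sqrt u}\,du\le C\sqrt s\,\omega.$$
Since $\sum_j\zeta_j=N_s-\mathrm EY$ in $L^2$ and $S$ is centered, (15) follows. $\square$

We now show that when a coupling carries little information, its correlation is carried by the denoisers.

**Proposition 4.** *Let $(X,Y)$ be any coupling of $\mu,\nu$ with $I=I(X;Y)<\infty$. Each of*
$$|\mathrm E\langle X-M_s,N_s\rangle|,\qquad|\mathrm E\langle M_s,Y-N_s\rangle|,\qquad|\mathrm E\langle X-M_s,Y-N_s\rangle|$$
*is at most $I/(6s)+C\omega$. Hence*
$$|\mathrm E\langle X,Y\rangle-\mathrm E\langle M_s,N_s\rangle|\le\frac I{2s}+C\omega.$$

*Proof.* The vector
$$S_t=\frac{\mathrm E[W_t|\theta_t]}{\sqrt t}=\sqrt t\,(X-M_t)+\frac{W_t}{\sqrt t}$$
is sub-Gaussian. Let $\zeta$ be a square-integrable function of $(Y,W')$. It is independent of $W$, and $I(S_t;\zeta)\le I$ by data processing. Therefore
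$$|\mathrm E\langle X-M_t,\zeta\rangle|=t^{-1/2}|\mathrm E\langle S_t,\zeta\rangle|\le\sqrt{2I/t}\,\|\zeta\|.\tag{16}$$

For the first quantity, combine the equality in (16) with (15), taking $S=S_s$ and $\alpha=1/6$ and noting that $J\le I$. The second quantity is symmetric.

For the third, put $s_j=2^js$. Telescoping gives
$$\mathrm E\langle X-M_s,Y-N_s\rangle=\sum_{j\ge0}\Big(\mathrm E\langle X-M_{s_j},N_{s_{j+1}}-N_{s_j}\rangle+\mathrm E\langle M_{s_{j+1}}-M_{s_j},Y-N_{s_{j+1}}\rangle\Big).$$
By (16) and its counterpart, the $j$th summand is at most
$$2^{-j/2}\sqrt{2I/s}\,\Big(\sqrt{e_\mu(s_j)-e_\mu(s_{j+1})}+\sqrt{e_\nu(s_j)-e_\nu(s_{j+1})}\Big)$$
in absolute value. Young's inequality and (11) finish the proof. $\square$

In particular, for every coupling $\gamma$ with finite information and every $\beta\le s$,
$$\mathcal J_\beta(\gamma)\le\beta\,\mathcal C(s)+Cs\omega-\tfrac12I(\gamma).\tag{17}$$

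### 6.2. Euclidean Proofs

It remains to show that noising-denoising almost attains the bound (17).

**Proposition 5.** *Consider a noising-denoising chain at level $s$ with excess $\eta$, and put $\bar\omega=\omega+\eta/s$. Then:*

*(i) $s^{-1}\mathbb W_2^2(\operatorname{Law}A,\operatorname{Law}B)=\ell(s)+O(\omega)$;*

*(ii) $\mathrm E\langle X,Y\rangle\ge\mathcal C(s)-C\bar\omega$;*

*(iii) $I(X;Y)\le Cs\bar\omega$;*

*(iv) $\mathrm E\langle Z,Y\rangle=\sqrt s\,\big(e_\nu(s)+O(\bar\omega)\big)$.*

*Proof.* Adjoining the observations (8) gives a Markov chain
$$\theta - X - A - B - Y - \theta'.$$
Write $M=M_s$ and $N=N_s$.

*Step 1: an upper bound on the transport cost.* The chain rule for entropy gives
$$\frac s2e_\mu(s)=I(X;A|\theta_s)+\mathrm E\,H\big(\operatorname{Law}(A|\theta_s)\,\big|\,N(\sqrt sM,\mathrm I_d)\big).$$
Since $I(X;A|\theta_s)=i_\mu(2s)-i_\mu(s)$, the last term is at most $Cs\omega$ by (12). Talagrand's inequality $\mathbb W_2^2(\cdot,\mathbf m)\le2H(\cdot|\mathbf m)$ [Tal96] then yields
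$$\mathrm E\,\mathbb W_2^2\big(\operatorname{Law}(A-\sqrt sM\,|\,\theta_s),\mathbf m\big)\le Cs\omega.$$
The same estimate holds for $B$.

For this step only, couple $\theta_s$ and $\theta'_s$ so that $(M,N)$ is optimal. The two conditional laws have means $\sqrt sM$ and $\sqrt sN$. A squared Wasserstein distance is the squared distance between the means plus the squared Wasserstein distance between the centered laws. By convexity,
$$\mathbb W_2^2(\operatorname{Law}A,\operatorname{Law}B)\le s\,\ell(s)+Cs\omega.\tag{18}$$

*Step 2: an almost orthogonal decomposition.* Both $\hat X$ and $M$ are conditional expectations of $\mathrm E[X|A,\theta_s]$. Each lies at squared distance $e_\mu(s)-e_\mu(2s)$ from it. Thus
$$\|\hat X-M\|^2+\|\hat Y-N\|^2\le C\omega.\tag{19}$$
By (12),
$$I(A;\theta_{2s})=i_\mu(s)+i_\mu(2s)-i_\mu(3s)\le Cs\omega,$$
and likewise $I(B;\theta'_{2s})\le Cs\omega$.

The vectors
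$$S=\mathrm E[Z|A]=A-\sqrt s\hat X,\qquad S'=\mathrm E[Z'|B]=B-\sqrt s\hat Y$$
are sub-Gaussian. By the Markov property, each has information at most $Cs\omega$ with $\theta_{2s}$, and also with $\theta'_{2s}$. So (15) gives
$$|\mathrm E\langle S,M\rangle|+|\mathrm E\langle S,N\rangle|+|\mathrm E\langle S',M\rangle|+|\mathrm E\langle S',N\rangle|\le C\sqrt s\,\omega.\tag{20}$$

Put $G=(S-S')/\sqrt s$, so that $(A-B)/\sqrt s=\hat X-\hat Y+G$. By (19) and (20),
$$|\mathrm E\langle G,\hat X-\hat Y\rangle|\le C\omega+C\sqrt\omega\,\|G\|.$$
Expanding the square,
$$s^{-1}\|A-B\|^2\ge\|\hat X-\hat Y\|^2+\tfrac12\|G\|^2-C\omega.\tag{21}$$

Now $\|\hat X-\hat Y\|^2\ge\ell(s)$. For the chain with zero excess, (18) and (21) therefore prove (i). For the given chain they yield
$$\|\hat X-\hat Y\|^2-\ell(s)\le C\bar\omega,\qquad\|G\|^2\le C\bar\omega.\tag{22}$$
Since $\mathrm E\langle X,Y\rangle=\mathrm E\langle\hat X,\hat Y\rangle$, this proves (ii).

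*Step 3: the information.* We show that almost all the information $Y$ has about $A$ concerns the noise $Z$.

We have $\mathrm E[Z|A,Y,W']=S$ and
$$S=Z'+\sqrt s\,(Y-\hat Y)+\sqrt s\,G.$$
The vector $Z'$ is independent of $(Y,W')$. Also, $G$ is a function of $(A,B)$, and $\mathrm E[Y|A,B]=\hat Y$. Hence
$$\begin{aligned}s^{-1/2}\,\mathrm E\langle Z,Y-N\rangle&=\mathrm E\langle Y-\hat Y,Y-N\rangle+\mathrm E\langle G,\hat Y-N\rangle\\&=e_\nu(s)-\tfrac12\|\hat Y-N\|^2+\mathrm E\langle G,\hat Y-N\rangle\\&=e_\nu(s)+O(\bar\omega),\end{aligned}\tag{23}$$
using (19) and (22). Since $\mathrm E\langle Z,N\rangle=\mathrm E\langle S,N\rangle$, (20) now gives (iv).

Apply the first inequality of (13) to $Z$ and $\zeta=\sqrt s(Y-N)$. As $Z$ is independent of $X$, (23) gives
$$I(A;Y|X)=I(Z;X,Y)\ge I(Z;\zeta)\ge\frac s2e_\nu(s)-Cs\bar\omega.$$
On the other hand, by (12),
$$I(X;Y)+I(A;Y|X)=I(X,A;Y)\le I(B;Y)\le\frac s2e_\nu(s)+Cs\omega.\tag{24}$$
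Subtracting proves (iii). $\square$

*Proof of Theorem 1.* Proposition 5 gives
$$\mathcal J_\beta(q)\ge\beta\,\mathcal C(s)-C(s\omega+\eta).$$
With (2) and (17), this proves the upper bound in (6). Taking $\eta=0$ and applying (17) to $\pi_\beta$ also proves (9).

For the lower bound, (2) and (9) show that every coupling $\gamma$ satisfies
$$H(\gamma|\pi_\beta)\ge\beta\Big(\mathcal C(s)-\int\langle x,y\rangle\,d\gamma\Big)-Cs\omega.\tag{25}$$
For $\gamma=q$, the expression in parentheses equals $\frac12(\|\hat X-\hat Y\|^2-\ell(s))$.

Finally, (3) gives $e^{T/2}dT=2s^{-2}|ds|$, so (7) follows from (5). $\square$

*Proof of Theorem 2.* Under the (OU) bridge from $x$ to $y$, the midpoint divided by $\sqrt{1-\rho}$ has law
$$N\Big(\frac{\sqrt s(x+y)}{1+\rho},\frac{\mathrm I_d}{1+\rho}\Big).$$
Compare this law with $N(\sqrt sx,\mathrm I_d)$ and use the chain rule for entropy. The result is
$$H(Q^T|P^T)=H(q^T|\pi^T)+I(A;Y|X)-\sqrt s\,\mathrm E\langle Z,Y\rangle+\frac\beta2\|Y-\rho X\|^2+\frac d2\big(\rho-\log(1+\rho)\big).$$
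Here $B$ is a function of $A$, so $I(A;Y|X)=i_\nu(s)-I(X;Y)$.

By Theorem 1, (12) and Proposition 5, the first three terms sum to $-\frac s2e_\nu(s)+O(s\omega)$. Since $\rho\le s$ and $|\beta-s|\le s\rho$, the last two sum to $\frac s2\|Y\|^2+O(\mathcal E)$. The first claim follows from $\|Y\|^2-e_\nu(s)=\|N_s\|^2$.

For the second claim, insert (4) and (9) into
$$H(P^T|R^T)=H(\mu|\mathbf m)+H(\nu|\mathbf m)+I(\pi^T)-\int\log r_T\,d\pi^T.$$
The remaining terms are $O(\mathcal E)$ because $-\log(1-\rho^2)\le\beta\rho\le s^2$. $\square$

*Proof of Proposition 1.* First take $\mu=\nu=N(0,v)$ on $\mathbb R$ and put $z=sv$. Both couplings are Gaussian. If $r$ denotes the correlation, then $r/(1-r^2)$ equals
$$z\,\frac{1+s}{1+2s}\ \text{ for }\pi^T,\qquad z\,\frac{1+z}{1+2z}\ \text{ for }q^T.$$
For $s\le1/2$ and $z\in[1,2]$, the first lies in $[3z/4,z]$ and the second is at most $2z/3$. By compactness, $H(q^T|\pi^T)\ge c_0>0$ on this range.

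Now let $\mu=\nu$ have $2^{K+1-j}$ independent coordinates of variance $2^j$, for each $j=2,\dots,K+1$. Then $V=K2^{K+2}$, and both couplings are products. For $s\in[2^{-j},2^{1-j}]$,
$$H(q^T|\pi^T)\ge c_02^{K+1-j}\ge\frac{c_0sV}{4K}\ge\frac{c_0Ve^{-T/2}}{4K}.$$
These ranges cover $T\in[2\log3,\,2\log(1+2^{K+1})]$, an interval of length at least $K$. $\square$

*Proof of Proposition 2.* All the couplings factor into the first two coordinates and the rest. On the rest, $q^T=\pi^T$. It therefore suffices to work in the plane.

For $N(0,v)$ we have $e(u)=v/(1+uv)$, so (1) is at most $\frac\pi2\sqrt{v/s}$. The planar marginals thus have $\omega(s)=o(d)$, and Theorem 1 gives the claim for $q^T$.

After division by $\sqrt d$, the denoised marginals converge in $\mathbb W_2$ to $N(0,\Sigma)$ and $N(0,\Lambda)$. Hence $\mathcal C(s)/d$ converges to the nuclear norm of $F=\Lambda^{1/2}\Sigma^{1/2}$. Since $F$ is not symmetric, this norm strictly exceeds $\operatorname{Tr}F$, which is positive.

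For the first coupling, $\mathrm E\langle X,Y\rangle=0$. For the other two, let $\zeta\sim\mathbf m$ be the intermediate variable. In both cases,
$$\|X/\sqrt d-\Sigma^{1/2}\zeta\|\to0,\qquad\|Y/\sqrt d-\Lambda^{1/2}\zeta\|\to0 .$$
For the second coupling, this holds because the heat flow map from $N(0,\Sigma')$ to $\mathbf m$ is $\Sigma'^{-1/2}$. For the third, diagonalize the covariance. The bridge between $N(0,v)$ and $N(0,1)$ has $r/(1-r^2)$ proportional to $\sqrt v$, so $r\to1$ as $v\to\infty$.

Thus $\mathrm E\langle X,Y\rangle/d\to\operatorname{Tr}F$ in these two cases. Now apply (25) and $\beta\ge e^{-T/2}$. $\square$

### 6.3. Compact Manifold Proof

*Proof of Theorem 3.* Constants now depend on $\mathcal M$ and $U$. Put $\kappa=\sqrt s=e^{-\lambda T/2}$. Let $\lambda'$ be the next distinct eigenvalue after $\lambda$, and let $c=\min(1,\lambda'/\lambda-1)$. For large $T$, the spectral expansion gives, uniformly on $\mathcal M^2$,
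$$r_{T/2}(x,y)=1+\kappa\langle\psi(x),\psi(y)\rangle+O(\kappa^{1+c}),\qquad\log r_T(x,y)=s\langle\psi(x),\psi(y)\rangle+O(s^{1+c}).\tag{26}$$

For $v$ in the convex hull of $\psi(\mathcal M)$, put $\mathbf m_v=(1+\kappa\langle v,\psi\rangle)\mathbf m$. Choose $T_0$ so that, for $T\ge T_0$, these densities and $r_{T/2}$ lie in $[1/2,3/2]$.

Let $X\to A\to B\to Y$ be the chain on $\mathcal M^n$ defining $q^T$, and put $\mathsf X=\psi(X)$, $\mathsf Y=\psi(Y)$. From now on, the objects $\theta,\theta',e,i,\ell,\mathcal C$, and $M=M_s$, $N=N_s$, refer to these Euclidean vectors. Set
$$\delta=\omega/n+\kappa^c.$$
Since $\psi$ is bounded, $\delta\le C$ and $\ell(s)\le Cn$. Also $\kappa\le\sqrt\delta$.

*Step 1: comparison with Gaussian noise.* Suppose $f,g$ are probability densities relative to $\mathbf m$, equal to $1+\kappa\langle u,\psi\rangle$ and $1+\kappa\langle v,\psi\rangle$ up to $O(\kappa^{1+c})$, with $u,v$ bounded. Taylor's formula gives
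$$H(f\mathbf m|g\mathbf m)=\frac s2|u-v|^2+O(s\kappa^c).\tag{27}$$
For a random point $x\in\mathcal M$ with any law, observing the diffusion at time $T/2$ therefore yields information $\frac s2\operatorname{Var}\psi(x)+O(s\kappa^c)$.

A Gaussian observation of $\psi(x)$ at level $s$ yields the same amount. Indeed, Pinsker's inequality shows that its loss at level $u$ is $\operatorname{Var}\psi(x)-O(u)$, and (10) applies.

Replace the $n$ diffusion observations by Gaussian ones, one at a time. At each replacement, apply the chain rule conditionally on $\theta_u$ and on the other $n-1$ observations. This gives, for every $u\ge0$,
$$I(X;A|\theta_u)=i_\mu(u+s)-i_\mu(u)+O(ns\kappa^c).$$
By (12), for $u\in\{0,s,2s\}$,
$$I(X;A|\theta_u)=\frac s2e_\mu(s)+O(ns\delta),\qquad\text{and hence}\qquad I(A;\theta_{2s})\le Cns\delta.\tag{28}$$
The same holds for $Y,B,\theta'$.

*Step 2: the transport cost.* Write $\mathbf m_M=\bigotimes_i\mathbf m_{M_i}$, where $M_i\in\mathbb R^k$ is the $i$th block of $M$. By (27),
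$$\mathrm E\,H(\operatorname{Law}(A|X)\,|\,\mathbf m_M)=\frac s2e_\mu(s)+O(ns\kappa^c).$$
Subtracting $I(X;A|\theta_s)$ gives $\mathrm E\,H(\operatorname{Law}(A|\theta_s)\,|\,\mathbf m_M)\le Cns\delta$.

The measure $\mathbf m$ satisfies a logarithmic Sobolev inequality. Such inequalities survive bounded perturbation, tensorize, and imply Talagrand's inequality [BGL14, OV00]. Thus $\mathbb W_2^2(\cdot,\mathbf m_M)\le CH(\cdot|\mathbf m_M)$, with $C$ independent of $n$ and $M$.

The linear interpolation from $\mathbf m_u$ to $\mathbf m_v$ solves the continuity equation with flux $\frac\kappa{2\lambda}\nabla\langle v-u,\psi\rangle\,\mathbf m$. Since
$$\int|\nabla\langle h,\psi\rangle|^2d\mathbf m=2\lambda|h|^2,\tag{29}$$
its kinetic energy gives
$$\mathbb W_2^2(\mathbf m_u,\mathbf m_v)\le(1+C\kappa)\frac{s|u-v|^2}{2\lambda}.$$
Couple $M$ and $N$ optimally and use the triangle inequality. As $(A,B)$ is an optimal coupling,
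$$D^2:=\mathrm E\sum_i\operatorname{dist}(A_i,B_i)^2\le\frac{s\,\ell(s)}{2\lambda}+Cns\sqrt\delta\le Cns.\tag{30}$$

*Step 3: the information.* Put $S=\psi(A)-\kappa\mathsf X$. Given $X$, its blocks are independent, centered and bounded, with covariance $\mathrm I_k+O(\kappa)$. Thus $S/C$ is sub-Gaussian. Moreover, if every block of $h$ is $O(\kappa)$, then
$$\log\mathrm E[e^{\langle h,S\rangle}|X]\le\tfrac12|h|^2+Cns\kappa.$$
Apply the Donsker-Varadhan inequality conditionally on $X$, with $h=\kappa(\mathsf Y-N)$:
$$I(A;Y|X)\ge\kappa\,\mathrm E\langle S,\mathsf Y-N\rangle-\frac s2e_\nu(s)-Cns\kappa.$$

Write $S=\psi(B)+\Gamma$. Since $\psi$ is bounded and Lipschitz, (30) gives $\|\Gamma\|\le C\kappa\sqrt n$. Since $\mathrm E[\psi(B)|Y,W']=\kappa\mathsf Y$, we have
$$\mathrm E\langle\psi(B),\mathsf Y-N\rangle=\kappa\,e_\nu(s).$$
The vector $\Gamma$ is a function of $(X,A,B)$. The Markov property, (14) with side information $B$, and (28) give
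$$|\mathrm E\langle\Gamma,\mathsf Y-N\rangle|\le\|\Gamma\|\,\big\|\mathrm E[\mathsf Y|B,\theta'_s]-N\big\|\le C\kappa n\sqrt\delta.$$
Therefore $I(A;Y|X)\ge\frac s2e_\nu(s)-Cns\sqrt\delta$. Arguing as in (24), with (28) in place of (12), we obtain
$$I(X;Y)\le Cns\sqrt\delta.\tag{31}$$

*Step 4: the correlation.* Put $\xi=M-N$ and $S'=\psi(B)-\kappa\mathsf Y$. Conditional centering gives $\mathrm E\langle S,M\rangle=\mathrm E\langle S',N\rangle=0$. By (15), (28) and data processing, $\mathrm E\langle S,N\rangle$ and $\mathrm E\langle S',M\rangle$ are $O(\kappa n\delta)$.

By Proposition 4 and (31), $\mathrm E\langle\xi,\mathsf X-\mathsf Y\rangle=\|\xi\|^2+O(n\sqrt\delta)$. Hence
$$\mathrm E\langle\xi,\psi(A)-\psi(B)\rangle=\kappa\|\xi\|^2+O(\kappa n\sqrt\delta).\tag{32}$$

Let $f_i=\langle\xi_i,\psi\rangle$. Taylor's formula along a geodesic and Young's inequality give
$$f_i(A_i)-f_i(B_i)\le\frac\kappa{4\lambda}|\nabla f_i(A_i)|^2+\Big(\frac\lambda\kappa+C\Big)\operatorname{dist}(A_i,B_i)^2.\tag{33}$$

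The entropy of $\operatorname{Law}(A,\xi)$ relative to $\mathbf m^{\otimes n}\otimes\operatorname{Law}\xi$ is
$$H(\operatorname{Law}A\,|\,\mathbf m^{\otimes n})+I(A;\xi)\le Cns.$$
The first term is bounded by (27) and convexity. The second is at most $I(\mathsf X,\mathsf Y;\theta_s,\theta'_s)$, which is bounded by (10).

Under the product law and given $\xi$, the sum $\sum_i|\nabla f_i(A_i)|^2$ has independent bounded terms. By (29), its mean is $2\lambda|\xi|^2$. Hoeffding's lemma and the Donsker-Varadhan inequality therefore give
$$\mathrm E\sum_i|\nabla f_i(A_i)|^2\le2\lambda\|\xi\|^2+Cn\kappa.$$
Sum (33) over $i$, take expectations, and use (30) and (32). We find
$$\|\xi\|^2\le\tfrac12\|\xi\|^2+\tfrac12\ell(s)+Cn\sqrt\delta.$$
Thus $\mathrm E\langle M,N\rangle\ge\mathcal C(s)-Cn\sqrt\delta$. By Proposition 4 and (31),
$$\mathrm E\langle\mathsf X,\mathsf Y\rangle\ge\mathcal C(s)-Cn\sqrt\delta.\tag{34}$$

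*Step 5: conclusion.* By (26), data processing and (17) with $\beta=s$, the objective of any coupling on $\mathcal M^n$ is at most $s\,\mathcal C(s)+Cns\delta$. By (26), (31) and (34), the objective of $q^T$ is at least $s\,\mathcal C(s)-Cns\sqrt\delta$.

The cost is bounded, so the analogue of (2) holds. It gives $H(q^T|\pi^T)\le Cns\sqrt\delta$. Finally, (5) gives $\int_{T_0}^\infty\delta\,dT\le C$. $\square$
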